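\documentclass[amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\nest}[1]{\big[\!\big[\,#1\,\big]\!\big]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\theoremstyle{plain}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\begin{document}

\title{{\em Convex} Hopfield networks with exponentially many Boolean patterns:\\ a variational formula for the free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relativistic Hopfield network is a simple associative memory whose cost is a convex function of the Mattis overlaps but is not a sum over the patterns. We study all networks of $N$ Ising neurons, with any number of independent Boolean patterns, whose cost is the maximum of at most $e^{RN}$ affine functions of the overlaps, with offsets and Euclidean slopes bounded by a constant $R$. No symmetry or additivity is assumed. The class contains networks with exponentially many patterns. Up to an arbitrarily small error it also contains every convex Lipschitz cost at high storage, in particular the relativistic one.

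We prove a variational formula for the free energy that is asymptotically exact, uniformly over this class. The affine functions are split into a bounded number of cells. Each cell carries a Parisi path and, for every condensed pattern, a level of the hierarchy at which that pattern freezes. The formula involves a one-neuron functional and a functional of the cost in a hierarchical Gaussian field; the pattern matrix no longer appears. As an application we prove the existence of the thermodynamic limit, and give its value, for a non-additive family with exponentially many patterns.
\end{abstract}

\maketitle

\section{Introduction: a glance at {\em convex} Hopfield networks}

Many associative memories are obtained from Hopfield's \cite{Hopfield,AGS} by changing one ingredient, the function that turns the Mattis overlaps into an energy. Steep functions allow exponentially many patterns to be stored \cite{Demircigil}, and the two-layer architecture of Krotov and Hopfield \cite{KH} accommodates general convex functions. The relativistic network \cite{BBF}, with cost $\sqrt{1+\mathbf m^2}$, is among the simplest examples in which the cost is not a sum over the patterns.

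Agliari, Barra and Notarnicola \cite{ABN} proved that, at low storage, its free energy has a thermodynamic limit, and they computed it. Their existence proof uses only the convexity of the cost. They also observed that the self-averaging behind their computation fails once the number of patterns grows with the volume. This raises the question addressed here: is convexity enough to obtain a formula for the free energy when the patterns are many? We show that it is, for Lipschitz costs of at most exponential complexity.

The rest of this section introduces the networks, the earlier work and the variational formula. In Sec.~\ref{sec:2} we split an arbitrary cost into cells on which self-averaging is restored. In Sec.~\ref{sec:3} we eliminate the Boolean patterns. In Sec.~\ref{sec:4} an interpolation yields the main result, Theorem~\ref{main}. Sec.~\ref{sec:5} contains conclusions and outlooks.

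\subsection{The {\em convex} Hopfield network in a nutshell}

Consider $N$ neurons $\sigma_i=\pm1$ and $P$ patterns $\xi^\mu\in\{\pm1\}^N$ with independent uniform entries. Let $\Xi$ be the $P\times N$ matrix of the patterns, so that $\mathbf m=\Xi\sigma/N$ is the vector of Mattis overlaps. Norms without a subscript are Euclidean.

\begin{Definition}
For $R\ge1$, the class $\mathcal C_N(R)$ consists of the costs
\be\label{class}
f(\mathbf m)=\max_{v\in K}\{v\cdot\mathbf m+a(v)\},\qquad K\subset\mathbb R^P,\quad |K|\le e^{RN},\quad |v|\le R,\quad |a(v)|\le R,
\ee
where $P$ is arbitrary. The elements of $K$ are called {\em hidden states}. The noise level is absorbed in $f$, and the free energy is
\[
\alpha_N(f)=\frac1N\,\E\ln\sum_\sigma e^{Nf(\mathbf m)} .
\]
\end{Definition}

\begin{Remark}\label{high}
Let $P\le\lambda N$. Outside an event of probability $e^{-N}$ we have $\|\Xi\|_{\rm op}\le c\sqrt N$ with $c=c(\lambda)$, hence $|\mathbf m|\le c$ for all $\sigma$. Let $f$ be convex and $L$-Lipschitz with $f(0)=0$, and take the maximum of its supporting planes at the points of an $\varepsilon$-net of this ball. The result lies in $\mathcal C_N(R)$ for some $R=R(\lambda,L,\varepsilon)$, and its free energy is asymptotically within $2L\varepsilon$ of that of $f$. In this sense (\ref{class}) covers every convex Lipschitz cost at high storage, including the relativistic one at any noise level. It also covers costs such as $\beta\max_\mu m_\mu$ with $P=e^{\lambda N}$.
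\end{Remark}

\subsection{Earlier work in a nutshell}

For the quadratic cost with $P\propto N$, a formula for Gaussian patterns was announced by Camilli, Contucci and Mingione \cite{CCM}. For Boolean patterns, Barra and Durante \cite{BD} proved that the limit exists, and Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM} identified it. Additive costs with proportionally many Gaussian patterns, that is, perceptrons, are treated in \cite{OAI,CM}. These results rely on the additive or rotation-invariant form of the cost.

Two obstacles arise for (\ref{class}). First, the hidden states have no symmetry. Second, \cite{BD,ABCHIM} keep finitely many Boolean patterns and make the others Gaussian, which works because the retained patterns can be chosen in only polynomially many ways. With exponentially many patterns this choice has extensive entropy and takes part in replica symmetry breaking.

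Several of our tools are borrowed. The interpolation is of Guerra's type \cite{Guerra}, with an adaptive path as in Barbier and Macris \cite{BM}; see \cite{Interp} for interpolation in non-convex spin glasses. The use of log-concavity of the disorder given the configuration, together with a transitive symmetry, is due to Aronow and Lopatto \cite{AL}. Fixing an empirical distribution to create such a symmetry is described in \cite{ABCHIM} and the works cited there. Proposition~\ref{overlap} plays the role of Mourrat's finite-level synchronization \cite{Mourrat}. The reduction to chains in Proposition~\ref{lower} is the mechanism of the non-hierarchical GREM of Bolthausen and Kistler \cite{BK}. The ingredients that overcome the two obstacles are a partition of the hidden states and a freezing level for each condensed pattern.

\subsection{The statistical mechanical setting}

The formula depends on three resolution parameters: $\eta\in(0,1)$ and integers $b,k\ge2$. We put $J=bk$ and $\zeta_j=j/k$ for $1\le j\le J$.

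\begin{Definition}
Order the coordinates of $v\in K$ by decreasing modulus, breaking ties by index, and call the indices $\mu_1(v),\mu_2(v),\dots$. Let $n(v)$ be the least $n\ge0$ such that
\[
|v_{\mu_{n+1}}|\Big(1+\sum_{r\le n}|v_{\mu_r}|\Big)\le\eta\qquad(v_{\mu_{P+1}}:=0).
\]
Write $v=w(v)+u(v)$, where the {\em condensed part} $w(v)$ keeps the coordinates $\mu_1,\dots,\mu_{n(v)}$. A {\em sector} is a class of hidden states sharing the values of $n=n(v)$ and of $\lfloor|w(v)|_1\rfloor$. A {\em type} for the sector is a probability $\tau$ on the points $(x^0,\dots,x^n)\in\{\pm1\}^{n+1}$, with values in $\mathbb Z/N$. We set
\[
M_r(\tau)=\E_\tau\, x^0x^r,\qquad a_\tau(v)=a(v)+\sum_{r=1}^nv_{\mu_r(v)}M_r(\tau).
\]
\end{Definition}

For $n<n(v)$ we have $|v_{\mu_{n+1}}|>\eta/(1+R\sqrt n)$, and these bounds are not square-summable. Hence $n(v)$ and the number of sectors are bounded in terms of $R$ and $\eta$. For $v,v'$ in the same sector,
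\be\label{gap}
|u(v')|_\infty\le\eta,\qquad |w(v)|_1\,|u(v')|_\infty\le\eta .
\ee

\begin{Definition}
Let the arguments of a function $X$ be assigned to levels $1,\dots,J$, those of level $j$ having reference measure $\rho_j$. The {\em nested average} $\nest{X}=X_0$ is defined by
\[
X_J=X,\qquad X_{j-1}=\frac1{\zeta_j}\ln\int e^{\zeta_jX_j}\,d\rho_j .
\]
A variable is {\em summed} if its reference measure is the counting measure. Constraints are imposed by setting $X=-\infty$ where they fail.
\end{Definition}

Let $\mathcal Q$ be the set of paths $0=q_0\le q_1\le\dots\le q_J=1$, and $\mathcal P$ the set of paths $0=p_0\le p_1\le\dots\le p_{J-1}\le R^2$. Write $\langle p,q\rangle=k^{-1}\sum_{j=1}^{J-1}p_jq_j$.

\begin{Definition}\label{functionals}
Fix a sector, a nonempty subset $A$ of it, a type $\tau$, and {\em freezing levels} $\ell\in\{1,\dots,J\}^n$. The {\em hidden functional} is
\[
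V_{A,\tau}(q,\ell)=\frac1N\nest{\sqrt N\sum_{j\le J}\sqrt{q_j-q_{j-1}}\;u(v)\cdot z_j+Na_\tau(v)}.
\]
Here $z_j\in\mathbb R^P$ is standard Gaussian at level $j$, an index $\mu_r$ is summed at level $\ell_r$, and $v\in A$ is summed at level $J$ subject to $\mu_r(v)=\mu_r$ for all $r\le n$.

The {\em one-neuron functional} and its transform are
\begin{align*}
\psi_\tau(p,\ell)&=\inf_{h:\{\pm1\}^{n+1}\to\mathbb R}\Big\{\nest{x^0\sum_{j<J}\sqrt{p_j-p_{j-1}}\;g_j+h(x)}-\E_\tau h\Big\}-\frac b2\,p_{J-1},\\
S_\tau(q,\ell)&=\sup_{p\in\mathcal P}\Big\{\psi_\tau(p,\ell)+\frac12\langle p,q\rangle\Big\}.
\end{align*}
Here $g_j\in\mathbb R$ is standard Gaussian at level $j$, the sign $x^0$ is summed at level $k$, and for $r\ge1$ the sign $x^r$ has the uniform probability at level $\ell_r$. Finally,
\be\label{formula}
\mathcal A_N(f)=\max_{K',\,\tau}\ \min_{\mathcal D}\ \max_{A\in\mathcal D}\ \min_{q\in\mathcal Q,\ \ell}\ \big\{V_{A,\tau}(q,\ell)+S_\tau(q,\ell)\big\},
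\ee
where $K'$ runs over the sectors and $\mathcal D$ over the partitions of $K'$ into at most $N$ cells.
\end{Definition}

Our aim is to show that $\mathcal A_N(f)$ approximates $\alpha_N(f)$. From now on $R,b,\eta$ are fixed. The symbol $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $k\to\infty$, uniformly in all other data, and $o(N)=N\,o(1)$. Constants $C$ depend only on $R,b,\eta$, while constants $C_k$ may also depend on $k$.

\section{Existence of pure cells}\label{sec:2}

A nested average defines a {\em tilted law} $\bP$, whose density with respect to $\bigotimes_j\rho_j$ is
\be\label{density}
\exp\Big(\sum_{j=1}^J\zeta_j(X_j-X_{j-1})\Big)=\exp\Big(bX-\frac1k\sum_{j=0}^{J-1}X_j\Big).
\ee
Let $\bE_j$ be the conditional expectation given the levels $\le j$. If $X$ is affine in a parameter, differentiating the recursion gives
\be\label{deriv}
X_j'=\bE_jX',\qquad X_j''=\sum_{i=j}^{J-1}\zeta_{i+1}\,\bE_j(X'_{i+1}-X'_i)^2 .
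\ee
Put $d_j=1/\zeta_j-1/\zeta_{j+1}$ for $j<J$ and $d_J=1/b$, so that $\sum_jd_j=k$. For a law $\bQ$ with marginals $\bQ_j$ on the levels $\le j$, let
\[
\cJ(\bQ)=\bE_{\bQ}X-\sum_jd_j\,\KL(\bQ_j\,|\,\rho_1\otimes\dots\otimes\rho_j),
\]
where $\KL$ is the relative entropy. The logarithms of the densities of the marginals $\bP_j$, added with weights $d_j$, give $X-X_0$. Therefore
\be\label{deficit}
\nest{X}-\cJ(\bQ)=\sum_jd_j\,\KL(\bQ_j|\bP_j),\qquad\text{so that}\qquad \frac1b\,\KL(\bQ|\bP)\le\nest{X}-\cJ(\bQ)\le k\,\KL(\bQ|\bP).
\ee

\begin{Definition}
Fix $A,\tau,\ell$ as in Definition~\ref{functionals}. Let $\Sigma_\tau$ be the set of $x=(x^0,\dots,x^n)\in(\{\pm1\}^N)^{n+1}$ whose empirical law over the $N$ sites is $\tau$. For a {\em configuration} $\omega=(x,v)\in\Sigma_\tau\times A$, write $\sigma=y_0=x^0$, $u=u(v)$, and $y_r=(\mu_r(v),x^r)$ for $r\ge1$. For $\theta=(\theta_0,\dots,\theta_J,\theta'_1,\dots,\theta'_{J-1})\in\Theta=[0,2R]^{2J}$, the {\em interpolating free energy} is
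\[
\varphi_A(\theta,\ell)=\frac1N\nest{\cH},\qquad
\cH=\theta_0\,u\cdot G\sigma+\sqrt N\sum_{j=1}^J\theta_j\,u\cdot z_j+\sum_{j=1}^{J-1}\theta'_j\,\sigma\cdot g_j+Na_\tau(v).
\]
The matrix $G\in\mathbb R^{P\times N}$, with law $\gamma$, is standard Gaussian at level $1$. The vectors $z_j\in\mathbb R^P$ and $g_j\in\mathbb R^N$ are standard Gaussian at level $j$. We sum $\sigma$ at level $k$, each $y_r$ with $r\ge1$ at level $\ell_r$ with weight $2^{-N}$, and $v$ at level $J$. At $\theta^*=(1,0,\dots,0)$ we discard $z_j,g_j$ and write $\varphi_A(\ell)$.
\end{Definition}

Let $T_l=u\cdot z_l/\sqrt N$ and $u_j=\bE_ju$. Take two copies that share the levels $\le j$ and are otherwise conditionally independent, and call $\mathsf p_j=u\cdot u'$ and $\mathsf q_j=\sigma\cdot\sigma'/N$ their overlaps. Gaussian integration by parts against (\ref{density}) gives
\be\label{ibp}
\bE_{l-1}T_l=\theta_l\,\bE_{l-1}\Big[b|u|^2-\frac1k\sum_{j=l}^{J-1}|u_j|^2\Big],
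\ee
and likewise the streaming equations (for $l\ge1$)
\be\label{stream}
2\frac{\partial\varphi_A}{\partial(\theta_0^2)}=\bE\Big[b|u|^2-\frac1k\sum_{j=1}^{J-1}\mathsf p_j\mathsf q_j\Big],\quad
2\frac{\partial\varphi_A}{\partial(\theta_l^2)}=\bE\Big[b|u|^2-\frac1k\sum_{j=l}^{J-1}\mathsf p_j\Big],\quad
2\frac{\partial\varphi_A}{\partial(\theta_l'^2)}=\bE\Big[b-\frac1k\sum_{j=l}^{J-1}\mathsf q_j\Big].
\ee

For a law $\bQ$ of $(G,\omega)$ and $B\subset\{0,\dots,n\}$, let $y_B=(y_r)_{r\in B}$. Denote by $D_B^{\bQ}(G,y_B)$ the density of $(G,y_B)$ with respect to the reference measures.

\begin{Definition}
The set $A$ is {\em pure} for $\tau$ if the following hold for every $\ell$, with the constant $C_0=C_0(R,b)$ produced by the next proof.

(i) For all $\theta\in\Theta$ and all $l$, the tilted law satisfies $\bE|T_l-\bE T_l|\le C_0J^{-3}$.

(ii) Let $\theta=\theta^*$ and $J^{-6}\le\delta\le1$, and let $\bQ$ be a law with $\omega\in\Sigma_\tau\times A$ and $\cJ(\bQ)\ge N(\varphi_A(\ell)-\delta)$. Then $\bE_{\bQ}|O-\bE_{\bQ}O|\le C_0\sqrt\delta$ for $O=\cH/N$ and for every $O=N^{-1}\ln D_B^{\bQ}$.
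\end{Definition}

\begin{Proposition}\label{pure}
There is $L=L(R,b,\eta,k)$ such that, for $N\ge J^6$ and any type, every subset of a sector can be partitioned into at most $L$ pure cells.
\end{Proposition}

\begin{proof}
{\em Concentration given the configuration.} Fix $A,\theta,\ell$, with tilted law $\bP$. Call {\em observables} the $T_l$ and, if $\theta=\theta^*$, also $\cH/N$ and the functions $N^{-1}\ln D_B^{\bP}$. At $\theta^*$, each $X_j$ is $R\sqrt N$-Lipschitz in $G$. By (\ref{density}), every observable is therefore $2bR/\sqrt N$-Lipschitz in the Gaussian variables, for fixed $\omega$.

In these variables $\cH$ is affine and each $X_j$ is convex, by H\"older's inequality. So their law given $\omega$ has a log-concave density with respect to the standard Gaussian. Under such a law, a centered $c$-Lipschitz function $Y$ satisfies $\bE e^{sY}\le e^{s^2c^2/2}$ for all $s$ (Bakry--\'Emery and Herbst, see \cite{Ledoux}), hence $\bE e^{Y^2/4c^2}\le\sqrt2$.

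Permutations of the sites preserve $\bP$ and the observables, and they act transitively on $\Sigma_\tau$. Thus $t_O(v)=\bE[O|\omega]$ depends on $v$ only. The entropy inequality then gives, for every law $\bQ$,
\be\label{transfer}
\bE_{\bQ}\big(O-t_O(v)\big)^2\le16b^2R^2\,\frac{\KL(\bQ|\bP)+1}{N}.
\ee

We also have $|t_O|\le C_k$. Indeed, by (\ref{density}), $|O|\le C_k(1+\mathcal M/N)$, where $\mathcal M$ is the largest modulus among $e^{CN}$ linear forms of norm at most $R\sqrt N$ in the Gaussian variables. The log-density given $\omega$ is $C_k\sqrt N$-Lipschitz, so its relative entropy is at most $C_kN$ by the Gaussian log-Sobolev inequality. The entropy inequality yields $\bE[\mathcal M|\omega]\le C_kN$.

{\em The splitting.} Let $\delta_0=J^{-6}$. For every nonempty $A$ we have $|\varphi_A|\le C_k$ on $\Theta$, and $|\nabla_\theta\varphi_A|\le C_k$ by (\ref{stream}). Choose a finite net $\Theta_0\ni\theta^*$ of $\Theta$ with mesh $\delta_0/(2C_k)$.

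Given $A$, split it into boundedly many classes on which each $t_O$, for every $\theta\in\Theta_0$ and every $\ell$, varies by at most $\sqrt{\delta_0}$. Declare a class $A'$ {\em final} if $\varphi_{A'}(\theta,\ell)\ge\varphi_A(\theta,\ell)-\delta_0$ for all these $\theta,\ell$. Repeat the procedure on every class that is not final. Since $\varphi$ is monotone in the set, each passage to a non-final class lowers the bounded quantity $\sum_{\theta\in\Theta_0,\ell}\varphi(\theta,\ell)$ by at least $\delta_0$. The procedure therefore stops after boundedly many generations.

{\em Final classes are pure.} Let $A'$ be final with parent $A$, let $\theta\in\Theta_0$, and let $\bP$ be the tilted law of the parent. Suppose that $\bQ$ lives on $A'$ and that $\cJ(\bQ)\ge N(\varphi_{A'}(\theta,\ell)-\delta)$, with $\delta\ge\delta_0$. Then (\ref{deficit}) gives $\KL(\bQ|\bP)\le2b\delta N$. By (\ref{transfer}), each observable of the parent is within $C(R,b)\sqrt\delta$ of a constant in $L^1(\bQ)$. Since $\bE_{\bQ}|\ln(D_B^{\bQ}/D_B^{\bP})|\le\KL(\bQ|\bP)+2$, this proves (ii).

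For (i), let $\bQ$ be the tilted law of $A'$ at an arbitrary $\theta$. Moving to the nearest point of $\Theta_0$ changes each of $\cJ(\bQ)/N$ and $\varphi_{A'}$ by at most $\delta_0/2$. The same argument applies with $\delta=\delta_0$.
\end{proof}

On a pure cell, the next statement replaces the self-averaging of the Mattis overlaps used at low storage.

\begin{Proposition}\label{overlap}
Let $A$ be pure, let $\theta_j\ge1/J$ for $1\le j\le J$, and put $p_j=\bE\,\mathsf p_j$ for $1\le j<J$. Then $p\in\mathcal P$ and
\[
\frac1k\sum_{j=1}^{J-1}\bE|\mathsf p_j-p_j|=o(1).
\]
\end{Proposition}

\begin{proof}
The sequence $(u_j)$ is a martingale bounded by $R$, and $p_j=\bE|u_j|^2$. Hence $p\in\mathcal P$, and the increments $\Delta_j=\bE_j|u_{j+1}-u_j|^2$ satisfy $\sum_j\bE\Delta_j\le R^2$.

Condition on the levels $\le j$. Let $\mathsf C_j$ be the covariance of $u$ and let $e$ be a unit vector. Abbreviate $\zeta=\zeta_{j+1}$, $\vartheta=\theta_{j+1}$ and $z=e\cdot z_{j+1}$. Add $s\sqrt N\,e\cdot u$ to $\cH$, and let $Nh$ be the second derivative of $X_j$ at $s=0$. By (\ref{deriv}), $h\ge\zeta\,e\cdot\mathsf C_je$.

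The added term is a translation of $z_{j+1}$ by $se/\vartheta$, so it amounts to tilting level $j+1$ by $e^{sz/\vartheta-s^2/2\vartheta^2}$. Differentiating $\zeta X_j$ twice, and $X_j'=\sqrt N\,\bE_j[e\cdot u_{j+1}]$ once, we find
\[
\mathrm{Var}_j(z)=1+\zeta\vartheta^2Nh,\qquad \mathrm{Cov}_j(e\cdot u_{j+1},z)=\vartheta\sqrt N\,h .
\]
By Cauchy--Schwarz,
\[
\Delta_j\ge\frac{\vartheta^2Nh^2}{1+\zeta\vartheta^2Nh}\ge\frac h\zeta-\frac1{\zeta^2\vartheta^2N},
\qquad\text{hence}\qquad\|\mathsf C_j\|_{\rm op}\le\Delta_j+\frac{k^2J^2}N .
\]
Now $\mathrm{Var}_j(\mathsf p_j)=\mathrm{Tr}\,\mathsf C_j^2+2u_j\cdot\mathsf C_ju_j\le2R^2\|\mathsf C_j\|_{\rm op}$. Therefore
\[
\frac1k\sum_j\bE\big|\mathsf p_j-|u_j|^2\big|\le\frac Rk\sqrt{2J\big(R^2+k^2J^3/N\big)}=o(1).
\]

It remains to control $|u_j|^2$. For $j\le J-2$, eq.~(\ref{ibp}) gives
\[
|u_j|^2+\Delta_j=\bE_j|u_{j+1}|^2=k\,\bE_j\big[T_{j+2}/\theta_{j+2}-T_{j+1}/\theta_{j+1}\big].
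\]
By (i), $\bE\big||u_j|^2-p_j\big|\le2\bE\Delta_j+2C_0kJ^{-2}$. For $j=J-1$ we use the bound $R^2$. Summing and dividing by $k$ gives at most $3R^2/k+2C_0/J$.
\end{proof}

\section{From Boolean patterns to freezing levels}\label{sec:3}

We use the following concentration bound, with $c$ universal. If $F$ is a convex $L_0$-Lipschitz function of independent uniform signs and standard Gaussians, then
\be\label{conc}
\ln\E e^{s(F-\E F)}\le c\,s^2L_0^2,\qquad s\ge0 .
\ee
It follows by applying convex concentration to the signs and then Gaussian concentration \cite{Ledoux}.

\begin{Definition}
The {\em hybrid network} of a sector $K'$ has partition function
\[
Z^{\rm h}=\sum_\sigma\exp\max_{v\in K'}\{w(v)\cdot\Xi\sigma+u(v)\cdot G\sigma+Na(v)\},
\]
with $G$ independent of $\Xi$, and free energy $\alpha^{\rm h}(K')=N^{-1}\E\ln Z^{\rm h}$.
\end{Definition}

The next proof adapts the replacement argument of \cite{BD,ABCHIM}. Here one pattern may be condensed for some hidden states and not for others, and (\ref{gap}) separates its two roles.

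\begin{Proposition}\label{hybrid}
There is $C_1=C_1(R,b)$ such that $|\alpha_N(f)-\max_{K'}\alpha^{\rm h}(K')|\le2R/b+C_1\eta+o(1)$.
\end{Proposition}

\begin{proof}
The partition function lies between the maximum and the sum of those obtained by restricting $v$ to a sector. Their logarithms are convex and $R\sqrt N$-Lipschitz in $\Xi$, so by (\ref{conc}) it suffices to treat one sector. Put
\[
\Phi_t=\ln\sum_\sigma\Big(\sum_{v\in K'}\exp b\big\{w\cdot\Xi\sigma+u\cdot(\sqrt t\,\Xi+\sqrt{1-t}\,G)\sigma+Na\big\}\Big)^{1/b}.
\]
The values of $\E\Phi_t/N$ at $t=1$ and $t=0$ are within $R/b$ of the two free energies.

For an entry $(\mu,i)$, let $\partial_1$ and $\partial_2$ be the derivatives in the coefficients of $w_\mu\sigma_i$ and $u_\mu\sigma_i$. Use Gaussian integration by parts and the identity $\E\,\xi F(\xi)=\frac12\int_{-1}^1F'$. The contribution of this entry to $\frac d{dt}\E\Phi_t$ is then at most, in modulus,
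\[
\E\Big[\frac1{2\sqrt t}\sup|\partial_1\partial_2\Phi_t|+\sup|\partial_1\partial_2^2\Phi_t|+\sup|\partial_2^3\Phi_t|\Big],
\]
where the suprema are over $\xi_i^\mu\in[-1,1]$.

These derivatives are bounded by $C(b)$ times sums of Gibbs averages of $|w_\mu u'_\mu|$, $|w_\mu u'_\mu u''_\mu|$ and $|u_\mu u'_\mu u''_\mu|$, respectively. The averages involve at most three replicas, which may coincide or share $\sigma$. Varying $\xi_i^\mu$ changes the expression in braces by at most $2R$, hence these averages by a factor at most $C(R,b)$. We may therefore evaluate all of them at the actual disorder and sum over $\mu$ inside the average. By (\ref{gap}) the three sums are at most $\eta$, $R\eta$ and $R^2\eta$. Thus $|\frac d{dt}\E\Phi_t|\le C(R,b)\eta N/\sqrt t$, and we integrate in $t$.
\end{proof}

Say that $\omega=(x,v)$ is {\em present} if $x^r=\xi^{\mu_r(v)}$ for $1\le r\le n$. For a present configuration, the expression in braces in $Z^{\rm h}$ equals $\cH$ at $\theta^*$. We stay at $\theta^*$ for the rest of this section.

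\begin{Proposition}\label{upper}
For each type $\tau$, take a partition of $K'$ into at most $N^2$ cells. Then
\[
\alpha^{\rm h}(K')\le\max_{\tau,A}\min_\ell\varphi_A(\ell)+o(1).
\]
\end{Proposition}

\begin{proof}
We have $Z^{\rm h}\le\sum_{\tau,A}Z_{\tau,A}$, where $Z_{\tau,A}=\sum_\sigma\max e^{\cH}$. The maximum is over the present $\omega\in\Sigma_\tau\times A$ with $x^0=\sigma$, and an empty maximum is zero.

Fix $\tau,A,\ell$ and $G$. Given the discrete variables of levels $\le j$, define $Z_j$ as the same expression over their completions, requiring presence only for the slots with $\ell_r>j$. For $j\ge k$ the neurons are fixed and there is no sum over $\sigma$. Then
\[
Z_{j-1}^{\zeta_j}\le\sum_{\text{level }j}\mathbf 1\{x^r=\xi^{\mu_r}\text{ whenever }\ell_r=j\}\;Z_j^{\zeta_j}.
\]
For $j>k$ this bounds a maximum by a sum. For $j\le k$ it follows from the subadditivity of $t\mapsto t^{\zeta_j}$.

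The indices $\mu_r(v)$ are distinct, so $Z_j$ does not depend on the patterns chosen at levels $\le j$. The indicator is thus independent of $Z_j$, and its mean is the reference weight. Downward induction and Jensen's inequality give $\E_\Xi Z_j^{\zeta_j}\le e^{\zeta_jX_j}$ for $j\ge1$. At the last step we also integrate over $G$, obtaining $\E Z_{\tau,A}^{1/k}\le e^{N\varphi_A(\ell)/k}$.

Finally $\E\ln Z^{\rm h}\le k\ln\sum_{\tau,A}\E Z_{\tau,A}^{1/k}$, and the sum has polynomially many terms.
\end{proof}

\begin{Proposition}\label{lower}
If $A\subset K'$ is pure for $\tau$, then $\alpha^{\rm h}(K')\ge\min_\ell\varphi_A(\ell)-(R+1)/b-o(1)$.
\end{Proposition}

\begin{proof}
By Jensen's inequality $\alpha^{\rm h}(K')\ge-R$, so we may assume $\min_\ell\varphi_A(\ell)\ge-R$. We find a law $\bQ$ by duality and then use it in a second moment computation.

{\em Duality.} Consider the laws $\bQ$ of $(G,\omega)$, with $\omega\in\Sigma_\tau\times A$, whose marginal in $G$ has finite relative entropy $I$ with respect to $\gamma$. With $\mathrm{Ent}$ the Shannon entropy, put
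\[
s_B=\mathrm{Ent}(y_B|G)-|B\setminus\{0\}|\,N\ln2,\qquad s_*=\mathrm{Ent}(\omega|G)-nN\ln2 .
\]
These quantities are concave in $\bQ$ and bounded in modulus by $CN$. Moreover $s_*\le(R+1)N$, $s_\emptyset=0$, and $B\mapsto s_B$ is submodular.

For weights $\lambda_B\ge0$ on the nonempty sets, let $t_r=\sum_{B\ni r}\lambda_B$. Let $\Lambda$ be the polytope defined by $t_0=1-1/b$ and $t_r\le1+k^{1/3}$ for $r\ge1$. Define
\[
\cJ_\lambda(\bQ)=\bE_{\bQ}\cH-kI+\frac{s_*}b+\sum_B\lambda_Bs_B .
\]
This is concave in $\bQ$ and affine on the compact convex set $\Lambda$. By the minimax theorem \cite{Fan},
\[
W:=\min_\lambda\sup_{\bQ}\cJ_\lambda(\bQ)=\sup_{\bQ}\min_\lambda\cJ_\lambda(\bQ).
\]
Submodularity implies $\sum_B\lambda_Bs_B\ge\int_0^\infty s_{\{r:\,t_r>t\}}\,dt$ \cite{Lovasz}. The right side is the value at weights with the same $t_r$, carried by a chain of sets. So there is a minimizer $\lambda^\circ$ carried by a chain.

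The functional $\cJ$ in (\ref{deficit}), for the levels $\ell$, is exactly the chain functional with $t_0=1-1/b$ and $t_r=1/\zeta_{\ell_r}-1/b$. Choose $\ell_r=\lceil k/(t_r^\circ+1/b)\rceil$. This changes each $t_r^\circ$ by $O(k^{-1/3})$, so $|\cJ-\cJ_{\lambda^\circ}|\le Ck^{-1/3}N$ for all laws. In particular $W\ge N\varphi_A(\ell)-Ck^{-1/3}N$.

Fix $\bQ$ with $\min_\lambda\cJ_\lambda(\bQ)\ge W-1$. Taking $\lambda=\lambda^\circ$ shows that property (ii) applies to $\bQ$, with $\delta=Ck^{-1/3}$.

Next, put weight $1-1/b$ on a set $B\ni0$ and weight $0$ or $k^{1/3}$ on a set $B'\not\ni0$. Since $\bE_{\bQ}\cH-I\le\ln\E e^{\max_\omega\cH}\le CN$ and $W\ge-CN$, we obtain
\be\label{feasible}
I=o(N),\qquad s_{B'}\ge-o(N)\quad\text{for all }B'\not\ni0 .
\ee
For $B\ni0$ we have $s_B\ge s_{B\setminus\{0\}}\ge-o(N)$. The choice with no weight on $B'$ therefore also gives
\be\label{value}
\bE_{\bQ}\cH+\underline s\ge W-(R+1)N/b-o(N),\qquad \underline s:=\min_{B\ni0}s_B .
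\ee

{\em Second moment.} We have $\bE_{\bQ}\ln D_B^{\bQ}=I-s_B$. By (ii) and Markov's inequality, there is an event $\mathcal G$ with $\bQ(\mathcal G)\ge1/2$ on which
\[
\cH\ge\bE_{\bQ}\cH-o(N),\qquad D_B^{\bQ}\le e^{-s_B+o(N)}\quad\text{for all }B .
\]
Let $D$ be the full density of $\bQ$, the reference mass of each $\omega$ being $2^{-nN}$. Under the original law of $(G,\Xi)$ define
\[
Y_\sigma=\sum_{\omega:\,x^0=\sigma}D(G,\omega)\,\mathbf 1_{\mathcal G}(G,\omega)\,\mathbf 1\{\omega\text{ present}\},\qquad Y=\sum_\sigma Y_\sigma .
\]
Then $\E Y=\bQ(\mathcal G)\ge1/2$.

Condition on $G$ and on the presence of some $\omega'$. For another $\omega$, let $B\subset\{1,\dots,n\}$ be the set of slots whose index also occurs in $\omega'$. Then $\omega$ can be present only if each $y_r$, $r\in B$, equals one of $y'_1,\dots,y'_n$, and in that case it is present with probability $2^{-(n-|B|)N}$. There are at most $(n+1)^n$ such choices of $B$ and $y_B$. For each of them,
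\[
\sum_{\omega\text{ with this }y_B}2^{-(n-|B|)N}\,D\,\mathbf 1_{\mathcal G}\le\sup_{\mathcal G}D_B^{\bQ}.
\]
If we also require $\sigma=\sigma'$, the same bound holds with $D^{\bQ}_{B\cup\{0\}}$ on the right. Using (\ref{feasible}), we get
\[
\E Y^2\le e^{o(N)},\qquad \E\sum_\sigma Y_\sigma^2\le e^{-\underline s+o(N)} .
\]
By the Paley--Zygmund and Markov inequalities, with probability at least $e^{-o(N)}$ we have both $Y\ge1/4$ and $\sum_\sigma Y_\sigma^2\le e^{-\underline s+o(N)}$. On this event, Cauchy--Schwarz shows that $Y_\sigma>0$ for at least $e^{\underline s-o(N)}$ values of $\sigma$. Hence $\ln Z^{\rm h}\ge\bE_{\bQ}\cH+\underline s-o(N)$ with probability at least $e^{-o(N)}$.

By (\ref{conc}) with $L_0=R\sqrt N$, the same lower bound holds for $\E\ln Z^{\rm h}$. We conclude by (\ref{value}).
\end{proof}

\section{Expression of the free energy}\label{sec:4}

It remains to compute $\varphi_A(\ell)$ on a pure cell. Fix $\tau,\ell$, and define the finite-volume analogue of $\psi_\tau$ by
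\[
\psi_N(p)=\frac1N\nest{\sum_{j<J}\sqrt{p_j-p_{j-1}}\;\sigma\cdot g_j}-\frac b2\,p_{J-1}.
\]
Here $x$ is constrained to $\Sigma_\tau$, the vector $\sigma=x^0$ is summed at level $k$, and $x^r$ has weight $2^{-N}$ at level $\ell_r$.

\begin{Lemma}\label{visible}
Uniformly on $\mathcal P$ we have $\psi_N(p)=\psi_\tau(p,\ell)+O(k\ln N/N)$. The function $\psi_N$ is concave, and $\partial\psi_N/\partial p_j=-\Gamma_j(p)/2k$ for a continuous map $\Gamma:\mathcal P\to\mathcal Q$.
\end{Lemma}

\begin{proof}
In the definition of $\psi_\tau$ we may set $h=-\infty$ off the support of $\tau$. The objective is then coercive modulo constants, so the infimum is attained. At a minimizer, the tilted law of $x$ is $\tau$.

Take $N$ independent sites with this $h$. Nested averages add, and the tilted law is a product, which gives $\Sigma_\tau$ probability at least $(N+1)^{-2^{n+1}}$. By (\ref{deficit}) applied to the conditioned law, the restriction to $\Sigma_\tau$ lowers the nested average by at most $k2^{n+1}\ln(N+1)$. On $\Sigma_\tau$ we have $\sum_ih(x_i)=N\E_\tau h$, which proves the first claim.

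The last equation in (\ref{stream}) gives the gradient, with $\Gamma_j=\bE|\bE_j\sigma|^2/N$. These numbers lie in $[0,1]$ and increase with $j$. Concavity is proved in Appendix A.
\end{proof}

\begin{Proposition}\label{sumrule}
If $A$ is pure for $\tau$, then for every $\ell$
\[
\varphi_A(\ell)=\min_{q\in\mathcal Q}\{V_{A,\tau}(q,\ell)+S_\tau(q,\ell)\}+o(1).
\]
\end{Proposition}

\begin{proof}
Let $\chi:\mathcal P\to\mathcal Q$ be continuous. For $t\in[0,1]$ and $j\ge1$ set
\[
\theta_0^2=1-t,\qquad \theta_j^2=J^{-2}+\int_0^t(q_j-q_{j-1})\,dt',\qquad \theta_j'^2=\int_0^t(p_j-p_{j-1})\,dt',
\]
where $p_j(t)=\bE\,\mathsf p_j$ is computed at $\theta(t)$ and $q(t)=\chi(p(t))$. This is a differential equation for the variances, with a bounded, continuous and nonnegative right side. Peano's theorem provides a solution, and it stays in $\Theta$. By (\ref{stream}),
\[
\frac{d\varphi_A}{dt}=\frac b2\,p_{J-1}-\frac12\langle p,q\rangle+\frac1{2k}\sum_{j=1}^{J-1}\bE\big[(\mathsf p_j-p_j)(\mathsf q_j-q_j)\big].
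\]
The last term is $o(1)$ by Proposition~\ref{overlap}.

Again by (\ref{stream}), removing the extra variances $J^{-2}$ changes each endpoint by at most $R^2/2k$. At $t=0$ we then recover $\varphi_A(\ell)$. At $t=1$ the variables $x$ and $v$ decouple. Writing $\bar p,\bar q$ for the time averages, we obtain the sum rule
\be\label{rule}
\varphi_A(\ell)=V_{A,\tau}(\bar q,\ell)+\psi_N(\bar p)+\frac12\int_0^1\langle p(t),q(t)\rangle\,dt+o(1).
\ee

For the upper bound, let $\chi$ be a constant $q$. By Lemma~\ref{visible}, the right side is at most $V_{A,\tau}(q,\ell)+S_\tau(q,\ell)+o(1)$.

For the lower bound, let $\chi=\Gamma$. Then the concave function $p'\mapsto\psi_N(p')+\frac12\langle p',q(t)\rangle$ has zero gradient at $p(t)$, so it is maximal there. Together with Jensen's inequality, this gives for every $p'\in\mathcal P$
\[
\psi_N(\bar p)+\frac12\int_0^1\langle p,q\rangle\,dt\ge\int_0^1\Big[\psi_N(p)+\frac12\langle p,q\rangle\Big]dt\ge\psi_N(p')+\frac12\langle p',\bar q\rangle .
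\]
Optimizing over $p'$, the right side of (\ref{rule}) is at least $V_{A,\tau}(\bar q,\ell)+S_\tau(\bar q,\ell)-o(1)$.
\end{proof}

The main result now follows.

\begin{Theorem}\label{main}
For every $R\ge1$, every integer $b\ge2$ and every $\eta\in(0,1)$,
\[
\limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \sup_{f\in\mathcal C_N(R)}\big|\alpha_N(f)-\mathcal A_N(f)\big|\le\frac{3R+1}b+C_1(R,b)\,\eta .
\]
The supremum runs over all numbers of patterns and all representations (\ref{class}). Thus (\ref{formula}) becomes exact as $\eta\to0$ and then $b\to\infty$. The same holds if the partitions in (\ref{formula}) are limited to $L(R,b,\eta,k)$ cells, a number independent of $N$, $P$ and $f$.
\end{Theorem}

\begin{proof}
Fix a sector $K'$, and let $\mathcal A(K')$ be the value of (\ref{formula}) with this sector fixed.

For each type take an optimal partition, and refine it into pure cells by Proposition~\ref{pure}. Refining can only decrease $V$. Propositions~\ref{upper} and \ref{sumrule} give $\alpha^{\rm h}(K')\le\mathcal A(K')+o(1)$.

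Conversely, for each type partition $K'$ into at most $L$ pure cells. By Propositions~\ref{sumrule} and \ref{lower}, each of them has
\[
\min_{q,\ell}\{V_{A,\tau}(q,\ell)+S_\tau(q,\ell)\}\le\alpha^{\rm h}(K')+(R+1)/b+o(1).
\]
The same bound therefore holds for $\mathcal A(K')$. We maximize over the sectors and apply Proposition~\ref{hybrid}.
\end{proof}

\begin{Remark}
The partition cannot be omitted. Let $P=N$ be even and put $c=\E\ln2\cosh g<\ln2+\frac12$, with $g$ standard Gaussian. Take two hidden states: $0$ with offset $c-\ln2$, and $(1,\dots,1)/\sqrt N$ with offset $0$. For large $N$ they form one sector with $n=0$, and $\alpha_N\to c$.

Let $\tau$ be uniform and $y=\langle1,q\rangle-b+1\le1$. Then $V_{K,\tau}(q)\ge\max\{c-\ln2,(1-y)/2\}$. Constant paths $p$ and the inequality $\ln\cosh t\ge t^2/2-t^4/12$ give $S_\tau(q)\ge\ln2+y_+^2/4$. So the value of the single cell $K$ exceeds $c$ by a constant independent of $b,\eta,k$.
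\end{Remark}

\begin{Remark}
The quantity $\alpha_N(\beta f)/\beta$ is within $\beta^{-1}\ln2$ of $\E\max_\sigma f(\mathbf m)$, so the theorem also gives the ground state energy. For $a=0$ and $K=-K$, this is $N^{-1}$ times the expected norm of a random sign matrix, acting from $\ell_\infty^N$ into the seminorm $\max_{v\in K}v\cdot y$.
\end{Remark}

An arbitrary sequence of costs need not have a limiting free energy. When the hidden states are symmetric and $V$ converges, the theorem yields the limit. We illustrate this with a network in which the $n$ best matches among exponentially many patterns act together with a bulk at linear load.

\begin{Theorem}\label{example}
Fix $w_1>\dots>w_n>0$, $\lambda>0$ and $\beta,\lambda'\ge0$. Take $\lfloor e^{\lambda N}\rfloor$ patterns with ordered overlaps $m_{(1)}\ge m_{(2)}\ge\dots$, and $\lfloor\lambda'N\rfloor$ further patterns with overlap vector $\mathbf m'$. Let
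\[
f=\sum_{r=1}^nw_r\,m_{(r)}+\frac\beta{\sqrt N}\,|\mathbf m'|_1 ,
\]
and fix $R$ so large that $f\in\mathcal C_N(R)$. Then $\lim_N\alpha_N(f)$ exists and equals
\[
\lim_{b\to\infty}\limsup_{k\to\infty}\ \max_\tau\min_{q,\ell}\Big\{\sum_{r=1}^n\Big(w_rM_r(\tau)+\frac\lambda{\zeta_{\ell_r}}\Big)+\lambda'\nest{\beta\epsilon\sum_{j\le J}\sqrt{q_j-q_{j-1}}\;g_j}+S_\tau(q,\ell)\Big\}.
\]
Here $\tau$ runs over all probabilities on $\{\pm1\}^{n+1}$, $g_j\in\mathbb R$ is standard Gaussian at level $j$, and $\epsilon=\pm1$ is summed at level $J$.
\end{Theorem}

\begin{proof}
A hidden state puts the weights $w_r$ on distinct patterns of the first family, and the weights $\pm\beta/\sqrt N$ on the second. For $\eta<w_n$ and large $N$ there is one sector. Permutations of the first family and sign changes in the second act transitively on $K$, and $V_{A,\tau}$ is unchanged when $A$ is moved by this group.

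Any partition in (\ref{formula}) has a cell with $|A|\ge|K|/N$. A random choice of $O(N^2)$ images of $A$ covers $K$ with positive probability. Moreover $e^{NV_{A,\tau}/k}$ is subadditive in $A$, because $t\mapsto t^{\zeta_{j-1}/\zeta_j}$ is subadditive. Hence $V_{A,\tau}\ge V_{K,\tau}-O(k\ln N/N)$ for all $q,\ell$, and the partition can be dropped.

The functional $V_{K,\tau}$ factorizes, and it converges uniformly to the first two terms in braces. The map $\tau\mapsto\psi_\tau(p,\ell)$ is finite, concave and upper semicontinuous on a simplex, hence continuous. Since $\psi_\tau$ is uniformly Lipschitz in $p$, the transform $S_\tau$ is continuous in $\tau$, uniformly in $q$. So $\mathcal A_N(f)$ converges to the displayed max--min for fixed $b,k$, and Theorem~\ref{main} concludes the proof.
\end{proof}

\section{Conclusions and outlooks}\label{sec:5}

At low storage, convexity of the cost gives the thermodynamic limit, and the Mattis overlaps are the only order parameters \cite{ABN}. We have shown that convexity still yields a variational formula for Lipschitz costs with at most exponentially many affine pieces. By Remark~\ref{high}, this includes the relativistic network at every finite load and noise level.

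The condensed overlaps survive in the type $\tau$, and the remaining patterns produce the Parisi path $q$. The entropy of the choice of the condensed patterns produces the levels $\ell$. The partition separates competing phases, each of which needs its own $q$ and $\ell$.

The result has definite limits. For a cost without structure, $V$ is still a high-dimensional integral, and the bound on the number of cells is very large. Non-convex costs are not covered, since the log-concavity used in Proposition~\ref{pure} is then lost. A natural next step is to constrain the overlap with a prescribed pattern, in order to describe the barriers around a memory for a general convex cost.

\section*{Appendix A: concavity in the variances}

Concavity of the free energy in the variances is known for couplings to products of Ising spins; see \cite[Lemma 1.1]{LongRange} and the reference given there. For the one-body functional at fixed magnetization, see \cite[Lemma 2.1]{ABCHIM}. We need a version with discrete variables at intermediate levels, so we give a proof, by the $L^2$ method.

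\begin{Lemma}\label{concave}
Let $\Omega$ be finite and let $s_\omega=(s_{\omega,l})_l\in\bigoplus_l\mathbb R^{d_l}$. Suppose that a group acts transitively on $\Omega$, and that its action on the vectors $s_\omega$ is induced by orthogonal maps preserving each summand. For independent standard Gaussian vectors $g_l$, the function $\E\ln\sum_\omega\exp(\sum_l\theta_l\,s_{\omega,l}\cdot g_l)$ is concave in $(\theta_l^2)_l$.
\end{Lemma}

\begin{proof}
By continuity we may assume that all $\theta_l>0$. Let $\langle\cdot\rangle$ be the Gibbs average, and work in $L^2$ of the joint law of $(g,\omega)$. Put $\mathsf Dh=\nabla h-\langle\nabla h\rangle$, with gradients taken in $g$.

Along a line in the variances, let $c_l=\dot\theta_l$, so that $\ddot\theta_l=-c_l^2/\theta_l$. Let $Y=\sum_lc_l\,s_{\omega,l}\cdot g_l$ and $\tilde Y=Y-\langle Y\rangle$. After one integration by parts, the second derivative along the line equals $\|\tilde Y\|^2-\|\mathsf DY\|^2$. We must show that it is nonpositive.

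Let $\tilde x$ be the vector $(\theta_ls_{\omega,l})_l$ minus its Gibbs average, and let $\mathsf C=\langle\tilde x\otimes\tilde x\rangle$. The joint log-density has gradient $\tilde x-g$ and Hessian $-\mathrm{Id}-\mathsf C$. For a smooth compactly supported $h$, put $F=\mathsf Dh$ and $\mathsf Lh=-\mathrm{div}F+(g-\tilde x)\cdot F$. Two integrations by parts give Bochner's identity
\[
\|\mathsf Lh\|^2=\E\big\langle|F|^2+F\cdot\mathsf CF+\mathrm{Tr}\big((\nabla F)^2\big)\big\rangle .
\]
The matrix $\nabla F-\langle\nabla F\rangle=\nabla^2h-\langle\nabla^2h\rangle$ is symmetric, so $\langle\mathrm{Tr}((\nabla F)^2)\rangle\ge\mathrm{Tr}(\langle\nabla F\rangle^2)$. Differentiating $\langle F\rangle=0$ gives $\langle\nabla F\rangle=-\langle\tilde x\otimes F\rangle$. With two replicas,
\[
\mathrm{Tr}\big(\langle\nabla F\rangle^2\big)=\langle(\tilde x\cdot F')(\tilde x'\cdot F)\rangle\ge-\langle(\tilde x'\cdot F)^2\rangle=-\langle F\cdot\mathsf CF\rangle .
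\]
Hence $\|\mathsf Dh\|\le\|\mathsf Lh\|$.

We claim that $\tilde Y$ lies in the closure of the range of $\mathsf L$. Let $\phi\in L^2$ be orthogonal to this range. Functions of $g$ alone are orthogonal both to the range and to $\tilde Y$, so we may assume $\langle\phi\rangle=0$. Then $\mathsf D\phi=\nabla\phi+\langle\tilde x\phi\rangle$. The distributional equation $\mathsf L\phi=0$ is thus a system with principal part $-\Delta$ and smooth coefficients, so $\phi$ is smooth.

Testing the equation against $\kappa^2\phi$, for a cutoff $\kappa(g)$, gives $\|\mathsf D(\kappa\phi)\|=\|\phi\nabla\kappa\|$. Letting $\kappa\to1$ with $\nabla\kappa\to0$ uniformly, we get $\mathsf D\phi=0$. So $\phi$ is a function of $g$ plus a function of $\omega$. By transitivity, the conditional mean of $\tilde Y$ given $\omega$ is constant, hence zero. Therefore $\phi\perp\tilde Y$, and the claim follows.

Choose $h_i$ with $\mathsf Lh_i\to\tilde Y$. Then
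\[
\|\tilde Y\|^2=\lim_i\E\langle\mathsf DY\cdot\mathsf Dh_i\rangle\le\|\mathsf DY\|\lim_i\|\mathsf Lh_i\|=\|\mathsf DY\|\,\|\tilde Y\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the concavity in Lemma~\ref{visible}]
We use two classical facts. Consider a tree of depth $J$ with $T$ children per vertex and independent standard Gaussians on its vertices, and let $0<\nu_1<\dots<\nu_J<1$. Give each leaf a weight $W$ proportional to $\exp(\sqrt{2\ln T}\sum_je_j/\nu_j)$, where $e_1,\dots,e_J$ are the Gaussians along its path. First, as $T\to\infty$, the normalized weights ranked along the tree converge in law to the Ruelle cascade with parameters $\nu_j$ \cite{BovKur}. Second, if a cascade carries independent marks on its vertices and $X$ is a function of the marks along a path, then $\E\ln\sum We^X$ is the nested average of $X$ with exponents $\nu_j$ \cite[Theorem 2.9]{Panchenko}.

Let $X=\sum_j\sqrt{p_j-p_{j-1}}\;\sigma\cdot g_j$. By permutation symmetry, the number $N_j$ of admissible choices of the discrete variables at level $j$ does not depend on the earlier choices. Replacing their reference measures by uniform probabilities therefore changes $\nest{X}$ by a constant.

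Take $\nu_j=\zeta_j/2b$, and let $T$ be a multiple of every $N_j$. Label the children of each vertex of depth $j-1$ by the admissible choices, each repeated $T/N_j$ times, and give each child its own copy of $g_j$. The weights are exchangeable, so the labels of any fixed number of heaviest children are asymptotically independent and uniform. Jensen's inequality bounds $\E(\sum We^{2bX})^{\pm1}$ uniformly in $T$, which gives uniform integrability. Hence
\[
\E\ln\sum_{\text{leaves}}W\,e^{2bX}\longrightarrow2b\,\nest{X}+\text{const}.
\]

Up to a normalization independent of $p$, the left side is a free energy as in Lemma~\ref{concave}. Indeed, permutations of the sites and of the repeated copies act transitively on the leaves, and they permute the Gaussian coordinates within each family. The left side is therefore concave in the increments $p_j-p_{j-1}$, and so is its limit.
\end{proof}

\begin{thebibliography}{99}
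\bibitem{Hopfield} J.J. Hopfield, {\em Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA {\bf 79}, 2554 (1982).
\bibitem{AGS} D.J. Amit, H. Gutfreund, H. Sompolinsky, {\em Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. {\bf 55}, 1530 (1985).
\bibitem{Demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang, F. Vermet, {\em On a model of associative memory with huge storage capacity}, J. Stat. Phys. {\bf 168}, 288 (2017).
\bibitem{KH} D. Krotov, J.J. Hopfield, {\em Large associative memory problem in neurobiology and machine learning}, ICLR (2021).
\bibitem{BBF} A. Barra, M. Beccaria, A. Fachechi, {\em A relativistic extension of Hopfield neural networks via the mechanical analogy}, arXiv:1801.01743.
\bibitem{ABN} E. Agliari, A. Barra, M. Notarnicola, {\em The relativistic Hopfield network: rigorous results}, J. Math. Phys. {\bf 60}, 033302 (2019); arXiv:1810.12160.
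\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, {\em The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.
\bibitem{BD} A. Barra, F. Durante, {\em Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938.
\bibitem{ABCHIM} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, {\em Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{OAI} OpenAI, {\em The free energy of the Ising random perceptron}, preprint (2026), github.com/openai/math.
\bibitem{CM} H.-B. Chen, J.-C. Mourrat, {\em On Hamilton--Jacobi equations and perceptron models}, arXiv:2611.20870.
\bibitem{Guerra} F. Guerra, {\em Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. {\bf 233}, 1 (2003).
\bibitem{BM} J. Barbier, N. Macris, {\em The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Relat. Fields {\bf 174}, 1133 (2019).
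\bibitem{Interp} {\em Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240.
\bibitem{AL} P.M. Aronow, P. Lopatto, {\em Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model}, arXiv:2609.09103.
\bibitem{Mourrat} J.-C. Mourrat, {\em Nonconvex interactions in mean-field spin glass models}, Probab. Math. Phys. {\bf 2}, 281 (2021).
\bibitem{BK} E. Bolthausen, N. Kistler, {\em On a nonhierarchical version of the generalized random energy model}, Ann. Appl. Probab. {\bf 16}, 1 (2006).
\bibitem{Ledoux} M. Ledoux, {\em The concentration of measure phenomenon}, AMS (2001).
\bibitem{Fan} K. Fan, {\em Minimax theorems}, Proc. Natl. Acad. Sci. USA {\bf 39}, 42 (1953).
\bibitem{Lovasz} L. Lov\'asz, {\em Submodular functions and convexity}, in Mathematical Programming: The State of the Art, Springer, 235 (1983).
\bibitem{LongRange} {\em Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field}, arXiv:2612.47081.
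\bibitem{BovKur} A. Bovier, I. Kurkova, {\em Derrida's generalised random energy models 1: models with finitely many hierarchies}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 40}, 439 (2004).
\bibitem{Panchenko} D. Panchenko, {\em The Sherrington--Kirkpatrick model}, Springer (2013).
\end{thebibliography}

\end{document}
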